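# From Flat Minima to Firing Rates: Sharp Bounds on Activation Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2023) explain activation sparsity by showing that the Hessian trace dominates certain gradient norms of every MLP block. Their step from these norms to a count of active neurons involves a gradient factor that is controlled only by experiments, and the same is true of their 2026 refinement. We remove this factor. For a block in an arbitrary network, including Transformers without weight noise, the Hessian trace of the block at a well-learned parameter is at least $2\sum_j\nu_j\sqrt{p_j}$. Here $p_1\le p_2\le\cdots$ are gradient-weighted firing rates, and $\nu_1\ge\nu_2\ge\cdots$ do not depend on how the block implements its outputs. The inequality is sharp for every spectrum. We also determine the least trace among equivalent networks, exactly for LayerNorm-ed MLPs of any depth and from above for Transformers. Finally, a LayerNorm-ed single-token ReLU block within a factor $\rho$ of the flattest is approximated, with relative distortion $\epsilon$, by a block five times as wide with at most $34\rho^2/\epsilon$ active neurons per token on a gradient-weighted average. The order $\rho^2$ is optimal.

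## 1 Introduction

In trained networks, a typical token activates a small part of each MLP block, although the training objective does not ask for this (Li et al., 2023). Inactive neurons can be skipped, so it is useful to know which property of a trained network forces them to be inactive.

Peng et al. (2023) propose flatness. Their main result (Theorem 2 there) states that a well-learned network satisfies
$$\operatorname{tr}\nabla^2\mathcal L\ \ge\ \sum_l\big(F_D^l+F_K^l+F_V^l\big),\tag{1}$$
where the terms are mean squared gradient norms for the input biases, keys and values of block $l$. Under ReLU only active neurons contribute to $F_K^l$. Peng et al. (2026) develop this into an identity that expresses sparsity as a flatness measure divided by input norms and activation gradients.

Two questions remain. First, the activation gradients are proportional to the value vectors, so they can shrink while no neuron changes its state. Both papers treat this possibility experimentally. Second, (1) does not say how small the trace can be, and so it does not say how sparse a flat network must be. We address both questions. The paper is organized as follows.

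- Section 3 defines flatness and firing rates.
- Sections 4.1–4.3 lead to Theorem 1, which continues (1) down to the firing rates of individual neurons, with the optimal constant.
- Section 4.4 compares a network with the flattest equivalent one (Theorem 2). For pure MLPs the gap equals a weighted $L_0$ norm of the activations.
- Section 4.5 bounds the number of active neurons per token after a change of thresholds (Theorem 3).
- Section 4.6 derives bounds on unweighted firing rates, including one that depends only on the flatness ratio, the dimension and the sample size.

In short, where earlier results relate sparsity to flatness through a quantity that must be tracked during training, we prove sparsity bounds and give examples showing that they are tight.

## 2 Related Works

Activation sparsity has been attributed to the first gradient step (Li et al., 2023), large step sizes (Andriushchenko et al., 2023a) and sharpness-aware training (Andriushchenko et al., 2023b). The closest works are Peng et al. (2023, 2026). We take from them the setting, Lemma 1 and the notion of effective gradient sparsity. The use of the least eigenvalue of the token Gram matrix comes from Corollary 2 of the 2023 paper.

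In matrix factorization and linear networks, minimizing the Hessian trace is known to produce a weighted nuclear norm, exactly or approximately (Orvieto et al., 2023; Gatmiry et al., 2023; Ding et al., 2024). We balance two layers as these works do. The new feature of Theorem 1 is that it keeps the gates and pairs each firing rate with a singular value.

Wen et al. (2023) show that networks assigning one neuron to each sample are flattest among scalar-output MLPs, and they give the equality condition for two layers. Theorem 2 uses their construction and extends their formula. To apply it to an inner block of an arbitrary network, we must also preserve the Jacobians of the block, which is done in Lemma 5. Vardhan et al. (2026) study generalization of the flattest two-layer interpolators.

Our sampling arguments borrow from Maurey's method (Pisier, 1981), from sampling by squared magnitude (Achlioptas and McSherry, 2007), and from unbiased estimators with a random level (Rhee and Glynn, 2015). Measuring a modification by the quadratic model of the loss follows LeCun et al. (1989).

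## 3 Preliminary

### 3.1 Notation

The training set $\mathcal D$ is finite. The network contains MLP blocks, each with its own parameters, and any other modules, such as attention, normalization and skip connections. We assume that it is twice continuously differentiable near the training samples and the parameter $\theta$. In particular, ReLU pre-activations are nonzero on training tokens. The block index $l$ is omitted when possible.

On one sample a block receives tokens $X=[x_1,\dots,x_k]\in\mathbb R^{d\times k}$. They are taken after any normalization, and after the tokenwise input bias $D$ of Peng et al. (2023) if it is present. Write $\bar x=(x,1)$ and $\bar X=[\bar x_1,\dots,\bar x_k]$. The block computes
$$A=\sigma(K\bar X),\qquad Z=VA,\qquad K\in\mathbb R^{n\times(d+1)},\quad V=[v_1,\dots,v_n]\in\mathbb R^{d'\times n}.$$
An output bias counts as part of the remaining network. A *pure MLP* has $k=1$. A block is *normalized* if $\|x_t\|^2=d$ for all training tokens, as after an exact LayerNorm without affine parameters.

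The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. We write $A_j$ for row $j$ of $A$, and $\alpha_t$ for column $t$.

### 3.2 Flat Minima

Each sample has a convex, twice differentiable loss $\ell(o)$ of the network output $o$, and $\mathcal L$ is the average loss. Attach to each sample a square-integrable random vector $\xi$, whose law depends only on the sample and on $o$. For a group of parameters $W$, put
$$F_W=\mathbb E\,\|\nabla_W\langle\xi,o\rangle\|^2,$$
where $\xi$ is held fixed in the differentiation. The symbol $\mathbb E$ averages over the sample and $\xi$, and $\mathbb E_\xi$ averages over $\xi$ alone. Let $F(\theta)$ be this quantity for all parameters together.

Our results hold at every $\theta$ and for every choice of $\xi$. Two choices matter.

1. If $\mathbb E_\xi\xi\xi^\top=\nabla^2\ell(o)$, then $F(\theta)$ is the trace of the Gauss–Newton matrix. Call $\theta$ *well learned* if $\nabla\ell(o)=0$ on every sample. The other term of the Hessian then vanishes, so $F(\theta)=\operatorname{tr}\nabla^2\mathcal L$. For cross entropy, well learned means that the predicted and target distributions agree.
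2. If $\xi$ is the gradient of the cross entropy at the observed label, then $F(\theta)$ is the augmented flatness of Peng et al. (2026, Lemma 1).

The examples and Corollary 2 use the first choice.

### 3.3 Interaction between Tokens

Let $G=[g_1,\dots,g_k]=\partial\langle\xi,o\rangle/\partial Z$. For each sample, let $\chi\in[0,1]$ be the largest and $\omega\ge1$ the smallest number such that, for all deterministic $w_1,\dots,w_k\in\mathbb R^{d'}$,
$$\chi\sum_t\mathbb E_\xi(g_t^\top w_t)^2\ \le\ \mathbb E_\xi\Big(\sum_tg_t^\top w_t\Big)^2\ \le\ \omega\sum_t\mathbb E_\xi(g_t^\top w_t)^2.\tag{2}$$
Cauchy–Schwarz gives $\omega\le k$. Define, again for each sample,
$$\lambda=\max\Big\{\lambda_{\min}(\bar X^\top\bar X),\ \chi\min_t\|\bar x_t\|^2\Big\}.$$
The first entry vanishes for contexts longer than $d+1$, while the second need not. A normalized block of a pure MLP has $\chi=\omega=1$ and $\lambda=d+1$.

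### 3.4 Activation Sparsity and Effective Gradient Sparsity

The effective gradient pattern of Peng et al. (2023) is $H=(V^\top G)\odot\sigma'(K\bar X)$. We normalize it neuron by neuron.

**Definition 1 (Firing rates).** The *firing rate* $q_j$ is the fraction of training tokens with $A_{jt}\ne0$. The *effective firing rate* is
$$p_j=\frac{\mathbb E[\lambda\|H_j\|^2]}{\mathbb E[\lambda\|v_j^\top G\|^2]},$$
with $p_j=1$ if the denominator is zero.

Under ReLU, $p_j$ is the probability that neuron $j$ fires on a token drawn with weight $\lambda\,\mathbb E_\xi(v_j^\top g_t)^2$. Rescaling $v_j$ or $G$ does not change it. If $\sigma'\ge1$ wherever $\sigma\neq0$, as for the J-SquaredReLU of Peng et al., then $p_j$ is an upper bound on that probability.

## 4 From Flatness to Activation Sparsity

### 4.1 Illustration

Replacing $(K,V)$ by $(cK,V/c)$ in a ReLU block divides $F_K$ by $c^2$ and changes no activation pattern. A small $F_K$ alone therefore says nothing about sparsity. The same operation multiplies $F_V$ by $c^2$, which suggests studying the product $F_KF_V$.

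In suitable units, a neuron with rate $p$, value $v$ and activation vector $\alpha$ costs
$$p\|v\|^2+\|\alpha\|^2\ \ge\ 2\sqrt p\,\|v\alpha^\top\|.$$
So it pays $2\sqrt p$ for each unit of output. Its output has rank one, and so many neurons must share the work of producing an output of high rank. The cheapest assignment gives the largest singular values to the neurons that fire least. We now make this precise.

### 4.2 Gradients and Invariants of a Block

**Lemma 1 (Gradient norms; Peng et al., 2023).** Let $J_x$ be the Jacobian of $x\mapsto V\sigma(K\bar x)$. Then
$$F_K=\mathbb E\|H\bar X^\top\|^2,\qquad F_V=\mathbb E\|GA^\top\|^2,\qquad F_D=\mathbb E\sum_t\|J_{x_t}^\top g_t\|^2,$$
and $F(\theta)\ge\sum_l(F_D^l+F_K^l+F_V^l)$. The term $F_D$ is omitted if there is no input bias.

*Proof.* The formulas follow from the chain rule. The inequality drops the other parameters from a sum of squares. ∎

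**Definition 2 (Equivalence).** Two networks are *equivalent* if they differ only in the widths, keys and values of their blocks, and corresponding blocks have the same output and the same Jacobian at every training token.

**Lemma 2 (Invariants).** Equivalent networks have the same outputs on $\mathcal D$ and the same $X,Z,G$ in every block. They also have the same $F_W$ for every $W$ other than keys and values.

*Proof.* By induction along the forward pass, all features outside the blocks agree. Hence the outputs and the laws of $\xi$ agree. Back-propagation crosses a block only through its Jacobians at the training tokens, so all gradients outside the blocks agree too. ∎

We now define the coefficients of the main theorem. Let $P=\mathbb E[\lambda GG^\top]$, and for each sample let $C=\mathbb E_\xi[G^\top G]$. Concatenating over the samples, set
$$\mathcal Y(Z)=|\mathcal D|^{-1/2}\,P^{1/2}\,\big[ZC^{1/2}\big]_{\text{samples}}.$$
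With $P$ and $C$ fixed, this is a linear function of the outputs.

- Let $\nu_1\ge\nu_2\ge\cdots$ be the singular values of $\mathcal Y(Z)$, padded with zeros.
- Let $\varepsilon_m$ be the infimum of $\|\mathcal Y(Z-\hat Z)\|$ over the outputs $\hat Z$ of all blocks of width at most $m$ on the same inputs.

For a given activation function, these numbers depend only on $X,Z,G$. They are unchanged if the block is replaced by any other block with the same outputs.

### 4.3 Flat Minima and Firing Rates

**Lemma 3 (Cost of a neuron).** The matrices $Y_j=\mathcal Y(v_jA_j)$ have rank at most one and sum to $\mathcal Y(Z)$. Moreover,
$$\sqrt{F_KF_V}\ \ge\ \sum_j\|Y_j\|\sqrt{p_j}.$$

*Proof.* The first statement is immediate from the definition of $\mathcal Y$. By Lemma 1, $F_K=\sum_ja_j$ and $F_V=\sum_jb_j$, where
$$a_j=\mathbb E\Big\|\sum_tH_{jt}\bar x_t\Big\|^2,\qquad b_j=\mathbb E[A_jCA_j^\top].$$
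Fix a sample. The quantity $\mathbb E_\xi\|\sum_tH_{jt}\bar x_t\|^2$ is at least $\lambda_{\min}(\bar X^\top\bar X)\,\mathbb E_\xi\|H_j\|^2$. It is also at least $\chi\sum_t\|\bar x_t\|^2\,\mathbb E_\xi H_{jt}^2$. To see this, apply (2) with $w_t=\sigma'(K_j\bar x_t)\,\bar x_{t,i}\,v_j$ and sum over the coordinates $i$.

Therefore $a_j\ge\mathbb E[\lambda\|H_j\|^2]=p_j\,v_j^\top Pv_j$. Since $\|Y_j\|^2=(v_j^\top Pv_j)\,b_j$, we get $\sqrt{a_jb_j}\ge\|Y_j\|\sqrt{p_j}$. Sum over $j$ and apply Cauchy–Schwarz. ∎

The weights $\|Y_j\|$ still depend on the implementation. The next lemma, proved in Appendix A, eliminates them.

**Lemma 4 (Ordered rank-one sums).** Let $Y=\sum_{j=1}^nY_j$, where each $Y_j$ has rank at most one. Let $0\le p_1\le\dots\le p_n$ and $S=\sum_j\|Y_j\|\sqrt{p_j}$.

(a) The singular values of $Y$, in decreasing order, satisfy $\sum_j\nu_j(Y)\sqrt{p_j}\le S$.

(b) For integers $0\le m<n$ and $r\ge1$, some linear combination $\hat Y$ of at most $m+r$ of the $Y_j$ satisfies $r\,p_{m+1}\|Y-\hat Y\|^2\le S^2$.

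The main theorem follows.

**Theorem 1 (Flatness and firing rates).** Take any block, with any activation function, and number its neurons so that $p_1\le\dots\le p_n$. Then
$$\sum_{j=1}^n\nu_j\sqrt{p_j}\ \le\ \sqrt{F_KF_V},\tag{3}$$
$$r\,\varepsilon_{m+r}^2\;p_{m+1}\ \le\ F_KF_V\qquad(0\le m<n,\ r\ge1).\tag{4}$$
Consequently
$$F(\theta)\ \ge\ \sum_l\big(F_D^l+F_K^l+F_V^l\big)\ \ge\ \sum_l\Big(F_D^l+2\sum_j\nu_j^l\sqrt{p_j^l}\Big).\tag{5}$$
For a well-learned network and the Gauss–Newton choice of $\xi$, the left side is $\operatorname{tr}\nabla^2\mathcal L$.

*Proof.* Lemmas 3 and 4(a) give (3). A linear combination of $m+r$ of the $Y_j$ equals $\mathcal Y(\hat Z)$ for a block of width $m+r$, so Lemmas 3 and 4(b) give (4). For (5), use Lemma 1 and $F_K+F_V\ge2\sqrt{F_KF_V}$. ∎

Inequality (3) gives $p_m\le F_KF_V/(\sum_{j\ge m}\nu_j)^2$ for $m$ up to the rank of $\mathcal Y(Z)$. Inequality (4) remains informative beyond the rank, as long as $m+r$ neurons cannot approximate the output arbitrarily well. Dead neurons do not account for these conclusions, because they can be deleted before the theorem is applied.

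**Remark 1.** Peng et al. observe experimentally that shrinking activation gradients do not explain flatness. The proof of Lemma 3 gives a quantitative obstruction to such shrinking. By Cauchy–Schwarz and the triangle inequality,
$$\mathbb E[\lambda\|V^\top G\|^2]\cdot F_V\ \ge\ \Big(\sum_j\|Y_j\|\Big)^2\ \ge\ \|\mathcal Y(Z)\|_*^2.$$

**Proposition 1 (Sharpness).**

(a) Fix $\nu_1\ge\dots\ge\nu_d>0$ and rates $p_1\le\dots\le p_d$ in $\{1/d,2/d,\dots,1\}$. There are well-learned normalized ReLU networks with these values, and with $q_j=p_j$, whose Hessian traces tend to $2\sum_j\nu_j\sqrt{p_j}$.

(b) There are normalized two-token blocks with equality in (3), along which $\lambda\to0$ and $F_KF_V\to0$ while $Z$, $G$ and all rates stay fixed. Thus $\lambda$ cannot be replaced by a positive constant.

The examples are given in Appendix C.

### 4.4 The Flattest Equivalent Network

We next ask how small $F_K+F_V$ can be. From here on $\sigma$ is ReLU.

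Let $U$ be the set of distinct training tokens at the input of a block. In this subsection we assume that every $u\in U$ is a vertex of the convex hull of $U$. This holds for every normalized block, and it is preserved by invertible affine maps.

Let $z_u$ and $\alpha_j(u)$ be the output and the activations at $u$. On each sample put $g_u=\sum_{t:x_t=u}g_t$, and define
$$M_u=\mathbb E[g_ug_u^\top],\qquad F_*=2\sum_{u\in U}\|\bar u\|\sqrt{\operatorname{tr}M_u\cdot z_u^\top M_uz_u}.$$

For each $u$ there is an affine function $\phi_u$ that vanishes at $u$ and is negative on the rest of $U$. Let $f$ be affine with $f(u)=a>0$. For large $\Lambda$, the neuron with pre-activation $f+\Lambda\phi_u$ fires only at $u$. If its value is $v$, then by Lemma 1 its contribution to $F_K+F_V$ is
$$\|\bar u\|^2\,v^\top M_uv+a^2\operatorname{tr}M_u.\tag{6}$$
The slope of the pre-activation does not appear in (6). This allows us to adjust Jacobians at almost no cost.

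**Lemma 5 (Adjusting Jacobians).** By adding $2d'|U|$ neurons to a block, one can give it any prescribed Jacobians on $U$, keep its outputs on $U$, and increase its $F_K+F_V$ by an arbitrarily small amount.

*Proof.* Write the required change of Jacobian at $u$ as $\sum_{i=1}^{d'}e_iw_i^\top$. For each $i$, add two neurons with values $\delta e_i$ and $-\delta e_i$, and with respective pre-activations
$$\delta+\delta^{-1}w_i^\top(x-u)+\Lambda\phi_u(x)\qquad\text{and}\qquad\delta+\Lambda\phi_u(x).$$
Given $\delta>0$, choose $\Lambda$ so that both are negative on $U\setminus\{u\}$. At $u$ the two outputs cancel, and the two Jacobians sum to $e_iw_i^\top$.

The gradient $G$ of this block is unchanged, since $Z$ and the later modules are unchanged. By (6), the added cost is $O(\delta^2)$. ∎

**Theorem 2 (The flatness gap).** Let $\Delta=F(\theta)-\inf F(\theta')$, where $\theta'$ ranges over the equivalent networks of all widths. Then
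$$\sum_l\big(F_K^l+F_V^l-F_*^l\big)_+\ \le\ \Delta.\tag{7}$$
Suppose also that $\mathbb E[g_ug_{u'}^\top]=0$ for $u\ne u'$ in every block, as in every pure MLP. Then (7) is an equality, and each block satisfies
$$F_K+F_V-F_*=\sum_{j,u}\mathbf 1[\alpha_j(u)>0]\ \Big\|\,\|\bar u\|M_u^{1/2}v_j-\sqrt{\operatorname{tr}M_u}\;\alpha_j(u)\,\zeta_u\Big\|^2.\tag{8}$$
Here $\zeta_u$ is the unit vector along $M_u^{1/2}z_u$, or any unit vector if $M_u^{1/2}z_u=0$.

*Proof.* Consider a block with $F_K+F_V>F_*$. Replace it by a block with one neuron for each $u$, which fires only at $u$, has activation $a_u$ there, and has value $z_u/a_u$. The outputs on $U$ are preserved. The infimum of (6) over $a_u>0$ is the term of $F_*$ indexed by $u$.

Now restore the original Jacobians by Lemma 5. Doing this for all such blocks gives an equivalent network in which each replaced block has cost at most $F_*$ plus an arbitrarily small error. By Lemma 2, all other contributions to $F$ are unchanged. This proves (7).

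Under the additional assumption, the cross terms in Lemma 1 vanish, so
$$F_K+F_V=\sum_{j,u}\mathbf 1[\alpha_j(u)>0]\Big(\|\bar u\|^2v_j^\top M_uv_j+\alpha_j(u)^2\operatorname{tr}M_u\Big).$$
Expand the squares in (8). Since $\sum_j\alpha_j(u)v_j=z_u$, the mixed terms sum to $-F_*$, which proves (8).

By Lemma 2, identity (8) holds with the same $F_*$ in every equivalent network. No such network has a block of cost below $F_*$, so (7) is an equality. ∎

When $F_*>0$, define the *flatness ratio* of the block by
$$\rho=\frac{F_K+F_V}{F_*}.$$
Theorem 2 gives $\rho\le1+\Delta/F_*$ in every architecture. Its proof also shows that $\rho$ is at most the ratio of $F_K+F_V$ to its infimum over equivalent networks, with equality for pure MLPs.

### 4.5 Active Neurons per Token

Flatness cannot always bound the literal number of nonzero activations. Take $d$ samples $\sqrt d\,e_i$ with losses $\frac12(e_i^\top z-1)^2$. Let neuron $j$ have value $e_j/a$, activation $a$ on sample $j$, and activation $a\delta$ on the others, where $a^4=d+1$. Every neuron always fires, yet $\rho=1+(d-1)\delta^2/2$.

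In this example, raising the thresholds slightly removes the small activations. We show that a suitable choice of thresholds works in general. Measure a change of outputs by the *distortion*
$$Q(\hat Z)=\tfrac12\,\mathbb E\langle G,\hat Z-Z\rangle^2.$$
For a well-learned network and the Gauss–Newton choice of $\xi$, this is the second-order Taylor term of the loss, and the first-order term vanishes. The number $Q(0)$ is the distortion caused by deleting the block.

**Theorem 3 (Flat blocks are close to sparse blocks).** Take a ReLU block of width $n$, a probability distribution $\mu$ on its training tokens, and $s>0$. There is a ReLU block of width at most $5n$ whose $\mu$-average number of active neurons is at most $s$, and whose output $\hat Z$ satisfies
$$Q(\hat Z)\ \le\ \frac{17\,\omega_{\max}}s\ \mathbb E\|H\|^2\ \mathbb E_\mu\|\alpha\|^2.\tag{9}$$
Here and below, $\omega_{\max}$ and $\chi_{\min}$ are taken over the samples.

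Suppose the block is normalized, $\chi_{\min}>0$ and $\mathbb E\|G\|^2>0$, and let $\mu$ weight each token by $\mathbb E_\xi\|g_t\|^2$. Then
$$Q(\hat Z)\ \le\ \frac{17\,\omega_{\max}}{\chi_{\min}^2}\cdot\frac{F_KF_V}{(d+1)\,\mathbb E\|G\|^2\ s}.\tag{10}$$
If moreover $k=1$ and $F_*>0$, then
$$Q(\hat Z)\ \le\ \frac{34\rho^2}{s}\,Q(0).\tag{11}$$

The proof is in Appendix B. Each new neuron has the key of an old neuron with a lower bias, and a multiple of its value. Bound (11) involves neither the width nor the dimension. It holds at any depth and assumes nothing about how the gradients align with the active neurons.

**Proposition 2 (The order $\rho^2$ is necessary).** There is a constant $c>0$ with the following property. For all large $d$, there is a well-learned normalized single-token block with $n=2d$ and $\rho^2=d$ such that every block of width at most $5n$ with at most $c\rho^2$ active neurons on average has $Q(\hat Z)\ge Q(0)/8$.

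The proof is in Appendix C.

### 4.6 Discussions on Theorems 1 and 2

#### 4.6.1 Transformers and Other Architectures

If the curvature at the output of a block is comparable across tokens, effective rates can be replaced by plain ones, for any context length.

**Corollary 1 (Unweighted firing rates).** Take a normalized ReLU block. Suppose there are $M\succeq0$ and $\kappa\ge1$ such that, on every sample and for all $w_1,\dots,w_k$,
$$\sum_tw_t^\top Mw_t\ \le\ \mathbb E_\xi\Big(\sum_tg_t^\top w_t\Big)^2\ \le\ \kappa\sum_tw_t^\top Mw_t.$$
Let $Y=|\mathcal D|^{-1/2}M^{1/2}[Z]_{\text{samples}}$ be nonzero. Let $\hat\nu_j$ be its singular values and $\hat\varepsilon_m$ its best approximation error by blocks of width $m$, both divided by $\|Y\|$. If $q_1\le\dots\le q_n$, then for $0\le m<n$ and $r\ge1$,
$$\sum_j\hat\nu_j\sqrt{q_j}\le\kappa\rho,\qquad r\,\hat\varepsilon_{m+r}^2\,q_{m+1}\le\kappa^2\rho^2.$$

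*Proof.* Put $B=\sqrt{(d+1)k\operatorname{tr}M}$, and let $Y_j$ be the contribution of neuron $j$ to $Y$. Applying the lower bound coordinate by coordinate, as in Lemma 3, gives
$$a_j\ge(d+1)\,k\,q_j\,v_j^\top Mv_j,\qquad b_j\ge\operatorname{tr}M\cdot\mathbb E\|A_j\|^2.$$
Hence $F_K+F_V\ge2B\sum_j\|Y_j\|\sqrt{q_j}$.

Let $n_u$ be the mean number of occurrences of $u$ in a sample, so that $\sum_un_u=k$. The upper bound gives $M_u\preceq\kappa n_uM$. By Cauchy–Schwarz,
$$F_*\le2\kappa\sqrt{(d+1)\operatorname{tr}M}\,\sum_un_u\sqrt{z_u^\top Mz_u}\le2\kappa B\|Y\|.$$
Thus $\sum_j\|Y_j\|\sqrt{q_j}\le\kappa\rho\|Y\|$, and Lemma 4 applies. ∎

For example, let $n$ be a multiple of $10$, and suppose that every block of width $0.9n$ has relative error at least $\epsilon$. Then the sparsest $80\%$ of the neurons together produce at most $8\kappa^2\rho^2/\epsilon^2$ activations per token on average, however large $n$ is. One has $\kappa=1$ when the block feeds a linear readout with tokenwise squared loss, whatever precedes it.

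#### 4.6.2 Pure MLPs with Random Labels

In the following setting, every coefficient of Corollary 1 can be bounded in advance.

**Corollary 2 (An explicit rate).** Give $N$ distinct points of norm $\sqrt d$ independent uniform labels $y_i=\pm1$, and use binary cross entropy with a fixed label smoothing. Let the network be one ReLU block with scalar output, and assume
$$m=\Big\lfloor\frac{N}{64(d+1)\ln(N+1)}\Big\rfloor\ge1.$$
With probability at least $1-e^{-N/16}$, the following holds for all widths and all $\rho$. Every well-learned network whose Hessian trace is $\rho$ times the infimum over well-learned networks of all widths has more than $m$ neurons with $0<q_j\le4\rho^2/m$.

Each of these neurons fires on only $O(\rho^2d\log N)$ of the $N$ samples. The proof is in Appendix A.

#### 4.6.3 The Robustness Term

Peng et al. (2023) interpret $F_D$ as adversarial sensitivity to hidden features. Apply Lemma 5 with all prescribed Jacobians equal to zero. Then $F_D=0$, the cost $F_K+F_V$ is almost unchanged, and every original neuron fires as before. So in wide blocks this term does not force sparsity without further assumptions on $K$. Our bounds use only the key and value terms, and they require no spectral concentration of $K$.

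## 5 Conclusion

We have shown that flatness bounds the firing rates of individual neurons. The constant is optimal, and the coefficients are fixed by the inputs, outputs and output gradients of the block. We have also computed the reference level of flatness for deep pure MLPs, bounded it for Transformers, and shown that order $\rho^2$ active neurons per token are sufficient, and sometimes necessary, to approximate a single-token block.

The results have limits. They concern training tokens, and we do not prove that an optimizer reaches a small $\rho$. The reference level $F_*$ uses blocks whose width grows with the data, so $\rho$ may be large at practical widths, and we have not measured it. The Transformer bounds weaken when token gradients cancel, which Proposition 1(b) shows to be unavoidable in (3). Theorem 3 controls the loss only to second order.

## Appendix A. Proofs of Lemma 4 and Corollary 2

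*Proof of Lemma 4.* Put $c_j=\|Y_j\|=\|Y_j\|_*$.

(a) Mirsky's theorem (1960) states that $\|Y-Y'\|_*\ge\sum_{j>m}\nu_j(Y)$ whenever $Y'$ has rank at most $m$. Taking $Y'=\sum_{j\le m}Y_j$ gives $\sum_{j>m}c_j\ge\sum_{j>m}\nu_j(Y)$. With $p_0=0$, summation by parts yields
$$S=\sum_{m=0}^{n-1}\big(\sqrt{p_{m+1}}-\sqrt{p_m}\big)\sum_{j>m}c_j\ \ge\ \sum_{m=0}^{n-1}\big(\sqrt{p_{m+1}}-\sqrt{p_m}\big)\sum_{j>m}\nu_j(Y)=\sum_j\nu_j(Y)\sqrt{p_j}.$$

(b) Let $c=\sum_{j>m}c_j$, so that $c\sqrt{p_{m+1}}\le S$. If $c=0$, take $\hat Y=\sum_{j\le m}Y_j$. Otherwise draw $j_1,\dots,j_r>m$ independently, choosing $j$ with probability $c_j/c$, and put
$$\hat Y=\sum_{j\le m}Y_j+\frac cr\sum_{i=1}^r\frac{Y_{j_i}}{c_{j_i}}.$$
This matrix has mean $Y$, and each of its $r$ independent terms has norm $c/r$. So the mean of $\|Y-\hat Y\|^2$ is at most $c^2/r$, and some outcome meets this bound. ∎

*Proof of Corollary 2.* A well-learned network outputs $ay_i$ on sample $i$, where $a>0$ is fixed by the smoothing. The second derivative of the loss is then the same on all samples, so $\kappa=1$. All well-learned networks share the same $F_*$, which is the infimum of the trace by Theorem 2. Thus $\rho$ is the flatness ratio.

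By Sauer's lemma, homogeneous halfspaces in $\mathbb R^b$ cut out at most $(N+1)^b$ subsets of $N$ points. Blocks of width $2m$ therefore have at most $(N+1)^{2m(d+1)}$ activation patterns on the data. For each pattern, the outputs are linear in the $2m(d+1)$ entries of the vectors $v_jK_j$. So the vector $(\mathbf 1[\hat z_i>0])_i$ takes at most $(N+1)^{4m(d+1)}\le e^{N/16}$ values.

By Hoeffding's inequality, each such vector matches at least $3N/4$ labels with probability at most $e^{-N/8}$. Outside an event of probability $e^{-N/16}$, every block of width $2m$ thus has error at least $a$ on a quarter of the samples. This gives $\hat\varepsilon_{2m}^2\ge1/4$.

Delete the neurons that never fire, which changes neither the outputs nor the trace. More than $2m$ neurons remain, since $\hat\varepsilon_{2m}>0$. Corollary 1 with $r=m$ gives $q_{m+1}\le4\rho^2/m$. ∎

## Appendix B. Proof of Theorem 3

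If $\mathbb E_\mu\|\alpha\|^2=0$, keep the original block. Otherwise set $\tau^2=50\,\mathbb E_\mu\|\alpha\|^2/s$, and let $\tau_m=2^{-m}\tau$ for $m\ge0$.

**A dyadic decomposition.** For $m\ge1$, let $h_m$ be the hat function that equals $1$ at $\tau_m$, vanishes outside $(\tau_{m+1},\tau_{m-1})$, and is linear on the two intervening intervals. It is a linear combination of three ReLUs with thresholds $\tau_{m+1},\tau_m,\tau_{m-1}$. Put $\psi(a)=2(a-\tau_1)_+-(a-\tau_0)_+$. Then
$$a=\psi(a)+\sum_{m\ge1}\tau_mh_m(a)\qquad(a\ge0).$$
Indeed, the two sides agree at $0$, at each $\tau_m$ and on $[\tau,\infty)$, and both are linear between consecutive nodes.

**A random level.** Draw $L\ge1$ with $\Pr[L=m]=\pi_m=3\cdot4^{-m}$, and set
$$\varphi(a)=\psi(a)+\frac{\tau_L}{\pi_L}\,h_L(a).$$
Then $\mathbb E_L\varphi(a)=a$. Since $h_m\ge0$, $\sum_mh_m\le1$ and $h_m(0)=0$,
$$\operatorname{Var}_L\varphi(a)\le\sum_m\frac{\tau_m^2}{\pi_m}h_m(a)^2\le\frac{\tau^2}3\,\mathbf 1[a>0].\tag{12}$$

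The function $\varphi$ is a combination of five ReLUs, with thresholds $\tau$, $\tau/2$, $\tau_L/2$, $\tau_L$ and $2\tau_L$. The number of the first two that are active at $a$ is at most $4a^2/\tau^2$. For $b>0$, let $m_0\ge1$ be least with $\tau_{m_0}<b$. Then
$$\Pr[\tau_L<b]=4\cdot4^{-m_0}\le4b^2/\tau^2.$$
Taking $b=2a$, $a$ and $a/2$, the expected number of active ReLUs at $a$ is at most
$$(4+16+4+1)\,a^2/\tau^2=25a^2/\tau^2.\tag{13}$$

**The new block.** Take independent copies $\varphi_1,\dots,\varphi_n$, and let $\hat z_t=\sum_jv_j\varphi_j(A_{jt})$. For $b>0$ we have $(A_{jt}-b)_+=(K_j\bar x_t-b)_+$, so this is a ReLU block of width at most $5n$. By (13), its $\mu$-average number of active neurons has expectation at most $s/2$.

Let $\delta_{jt}=\varphi_j(A_{jt})-A_{jt}$. These errors are centered, independent for different $j$, and independent of $\xi$. By (2) and (12),
$$\mathbb E_L\,Q(\hat Z)=\frac12\sum_j\mathbb E_L\mathbb E\Big(\sum_t\delta_{jt}\,g_t^\top v_j\Big)^2\le\frac{\omega_{\max}\tau^2}6\,\mathbb E\|H\|^2=\frac{25\,\omega_{\max}}{3s}\,\mathbb E\|H\|^2\,\mathbb E_\mu\|\alpha\|^2.$$
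By Markov's inequality, the count exceeds $s$ with probability at most $1/2$, and (9) fails with probability at most $25/51$. So some choice of levels satisfies both requirements.

**The two consequences.** For a normalized block, applying the lower bound in (2) coordinate by coordinate gives
$$F_K\ge\chi_{\min}(d+1)\,\mathbb E\|H\|^2,$$
$$F_V\ge\chi_{\min}\,\mathbb E\sum_t\|g_t\|^2\|\alpha_t\|^2=\chi_{\min}\,\mathbb E\|G\|^2\ \mathbb E_\mu\|\alpha\|^2.$$
Substituting these into (9) proves (10).

If $k=1$, then $\chi=\omega=1$, $\sum_u\operatorname{tr}M_u=\mathbb E\|G\|^2$ and $\sum_uz_u^\top M_uz_u=2Q(0)$. By Cauchy–Schwarz,
$$F_KF_V\le\tfrac14\rho^2F_*^2\le2\rho^2(d+1)\,\mathbb E\|G\|^2\,Q(0).$$
Together with (10), this proves (11). ∎

## Appendix C. Proofs of Propositions 1 and 2

In each example the network is one ReLU block with $d'=d$, and $\gamma$ denotes a standard Gaussian vector in $\mathbb R^d$.

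*Proof of Proposition 1.* (a) Take $d$ samples $\sqrt d\,e_i$ with losses $\frac12\|z-\nu_ie_i/\sqrt{d+1}\|^2$. We may take $G=\gamma$. Then $P=(d+1)I$ and $C=d$, so an interpolating block has $\mathcal Y(Z)=\operatorname{diag}(\nu_i)$.

The inputs are linearly independent, so pre-activations can be prescribed freely. Give neuron $j$ activation $\beta_j=(\nu_j\sqrt{p_j})^{1/2}$ on sample $j$, activation $\delta>0$ on $dp_j-1$ other samples, and negative pre-activation on the rest. For small $\delta$ the $d\times d$ activation matrix is invertible, so we can choose $V$ to interpolate. Then $q_j=p_j$, and this is also the effective rate.

As $\delta\to0$, we have $v_j\to\nu_je_j/(\beta_j\sqrt{d+1})$. Hence
$$F_K\to\sum_jp_j\nu_j^2/\beta_j^2=\sum_j\nu_j\sqrt{p_j},\qquad F_V\to\sum_j\beta_j^2=\sum_j\nu_j\sqrt{p_j}.$$

(b) Take $n\le d/2$ samples. Sample $i$ has first token $\sqrt d\,e_i$. Its second token has the same norm, lies in $\operatorname{span}(e_i,e_{n+i})$, and is at distance $\delta\in(0,1]$ from the first. Its loss is $\frac12\|z_1-z_2-e_i\|^2$.

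All tokens are linearly independent. Give neuron $j\le n$ the value $e_j$, activation $2$ on the first token of sample $j$, and activation $1$ on every other token. This network is well learned, with $G=[\gamma,-\gamma]$ and all $p_j=1$. Direct computation gives
$$F_K=n\delta^2,\qquad F_V=d,\qquad\chi=0,\qquad\lambda=\delta^2/2,\qquad P=\delta^2I,$$
$$\mathcal Y(Z)\mathcal Y(Z)^\top=\frac{\delta^2d}n\sum_{i\le n}e_ie_i^\top.$$
Both sides of (3) equal $\delta\sqrt{nd}$. Now let $\delta\to0$. ∎

*Proof of Proposition 2.* Let $\mathcal D=\{\pm1\}^d$ with losses $\frac12\|z-x\|^2$. Then $G=\gamma$, the distribution $\mu$ of (10) is uniform, and $Q(\hat Z)=\frac12\mathbb E\|\hat z-x\|^2$.

Use the $2d$ neurons $(\pm ax_i)_+$ with values $\pm e_i/a$, where $a^4=(d+1)/d$. Then $F_K=F_V=d\sqrt{d(d+1)}$ and $F_*=2d\sqrt{d+1}$. So $\rho^2=d$, and $Q(0)=d/2$.

Consider a block of width at most $10d$ with at most $cd$ active neurons on average, and put $b=\lceil2cd\rceil$. On at least half of the samples, at most $b$ neurons are active. On those samples the output lies in one of at most $\binom{10d}b$ subspaces of dimension at most $b$.

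The unit sphere of such a subspace has a $\frac12$-net of size at most $5^b$. If the projection of $x$ onto the subspace has squared norm at least $d/2$, then $w^\top x\ge\sqrt{d/8}$ for some $w$ in the net. By Hoeffding's inequality, this has probability at most $e^{-d/16}$ for each $w$. So the fraction of samples with such a projection onto any of the subspaces is at most
$$(50ed/b)^b\,e^{-d/16}.$$
For a small absolute constant $c$ and large $d$, this is below $1/4$. At least a quarter of the samples therefore have $\|\hat z-x\|^2\ge d/2$, and $Q(\hat Z)\ge d/16=Q(0)/8$. ∎
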